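\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\boldsymbol{\zeta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Generalization Error of GAN from the Generator's Perspective:\\ Fast Memorization and a Sharp Threshold}
\author{Claude}
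\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization of the generative adversarial network (GAN) is often attributed to the small complexity of its discriminator. Yang and E proved this for a model with a density in place of the generator. They conjectured that with a generator, the generalization gap at training time $t$ is still at most of order $t/\sqrt n$ for $n$ samples. We disprove the conjecture. We construct a GAN in dimension $d$, with a ReLU random feature discriminator, that converges exponentially on the population loss but memorizes $e^{cd}$ samples by time $O(d^5)$, without approaching the target on the way. We also prove that, under a mild condition on the features, the gap is at most of order $e^{2\Lambda}\sqrt{t/n}$, where $\Lambda$ is the time integral of the population error. Early stopping turns out to have a sharp threshold. Among models whose population error decays like $t^{-\alpha}$, the worst-case Wasserstein error has exact order $n^{-\alpha/(2\alpha+1)}$ if $\alpha>1$, and $(\log n)^{-\alpha/(1-\alpha)}$ if $\alpha<1$.
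\end{abstract}
\textbf{Keywords:} generalization gap, memorization, mode collapse, early stopping, Wasserstein gradient flow.

\section{Introduction}

A GAN \cite{goodfellow} is meant to learn a distribution $P_*$ on $[0,1]^d$, but it is trained on the empirical distribution $P_*^{(n)}$ of $n$ samples. The training loss is minimized by $P_*^{(n)}$ itself, whose Wasserstein distance from $P_*$ is typically of order $n^{-1/d}$. So the model can avoid the curse of dimensionality only if it approaches $P_*$ well before it starts to copy the samples.

Yang and E \cite{yangE} proposed a reason why it should. A discriminator with small Rademacher complexity barely distinguishes $P_*$ from $P_*^{(n)}$. Hence the trajectories $P_t$ and $P_t^{(n)}$, trained on the population loss and on the empirical loss, should separate slowly. They proved this when the generator is replaced by a density: the two densities stay within $O(t\sqrt{\log d/n})$ in $L^2$, for every target. For a generator, whose training is a Wasserstein gradient flow, they conjectured \cite[Conjecture 1]{yangE} that with probability $1-\delta$,
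\begin{equation}\label{conj}
W_2(P_t,P_t^{(n)})\lesssim \frac{\sqrt{\log d}+\sqrt{\log(1/\delta)}}{\sqrt n}\,t .
\end{equation}
The loss is not convex in the generator, and Gr\"onwall's inequality gives only $e^{Ct}/\sqrt n$. That bound becomes empty after time $O(\log n)$. We answer three questions that this leaves open.

\begin{enumerate}
\item Does a simple discriminator always delay memorization?

It does not. In the setting of \eqref{conj}, we construct a GAN that learns $P_*$ from the population loss in time polynomial in $d$. Given $n=e^{cd}$ samples instead, it memorizes them in time $O(\log^5 n)$, and early stopping does not help (Theorem \ref{thm:mem}). Thus no bound of the form $\mathrm{poly}(d,t)\,n^{-c}$ holds.

\item What controls the generalization gap?

It is controlled by the accumulated population error $\Lambda_t=\int_0^tW_2(P_\tau,P_*)\,d\tau$. At all times and in all dimensions, the gap is $O(e^{2\Lambda_t}\sqrt{t/n})$ (Theorem \ref{thm:gap}). When $\Lambda_t$ is bounded, this is stronger than \eqref{conj} for $t\ge1$.

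\item When does convergence on the population loss imply generalization?

Among polynomial rates of convergence, the dividing rate is $1/t$. Faster rates give an error polynomial in $n$, with dimension-independent exponent and constant. Slower rates guarantee only a power of $\log n$. We find the exact worst-case order on both sides (Theorem \ref{thm:threshold}).
\end{enumerate}

Section \ref{sec:setting} describes the model, and Sections \ref{sec:gap}--\ref{sec:error} state the three answers. The proofs are collected in Section \ref{sec:proofs}. Section \ref{sec:discussion} discusses the limits of the results.

\subsection{Related work}

\begin{itemize}
\item GAN generalization:

The closest work is \cite{yangE}. For its density model, every polynomial rate of convergence on the population loss yields a polynomial generalization rate. The survey \cite{yang} also considers population and empirical trajectories for a random feature generator. The sampling error of GAN losses is studied in \cite{arora}, and minimax rates in \cite{liang,stephanovitch}. These last three works concern losses and their minimizers rather than training trajectories.

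\item MMD gradient flows:

Our training rule is the gradient flow of the maximum mean discrepancy (MMD). Arbel et al.\ \cite{arbel} showed that its failure of geodesic convexity is controlled by the current discrepancy, an observation that we use, and gave finite-sample estimates that grow exponentially in time. Chizat et al.\ \cite{chizat} proved local polynomial convergence on the population loss for Riesz kernels on the torus. For the kernel with the same singularity as the ReLU kernel, their rate in $H^{-1}$ is $t^{-(\gamma+1)/(d+1)}$, for an initial density in $H^\gamma$ and a sufficiently smooth target. So exponents on both sides of our threshold arise naturally.

\item Stability of gradient descent:

Bounding the separation of two trajectories by the negative curvature of the loss is a standard idea \cite{hardt,richards}. The growth of data noise like $\sqrt t$ is classical for linear inverse problems, and for nonlinear ones under structural conditions \cite{engl,tautenhahn}. Theorem \ref{thm:gap} obtains this growth for all time, without a local or small-data assumption.

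\item Memorization:

For diffusion models, Bonnaire et al.\ \cite{bonnaire} found, in experiments and in a random feature model, that memorization begins at a time proportional to $n$. Corollary \ref{cor:slow} proves a lower bound of this kind for GAN, and Theorem \ref{thm:mem} shows that it needs a hypothesis. Our construction borrows two old ideas: the retrieval of a stored pattern from its address in an associative memory \cite{kanerva,demircigil}, and the selection of a branch by a tiny bias during a slow passage through a bifurcation \cite{erneux}.
\end{itemize}

\section{Problem Setting}\label{sec:setting}

We use the model of \cite[Sections 2, 3 and 7]{yangE}. The target $P_*$ is a probability measure on $\Omega=[0,1]^d$, and $P_*^{(n)}$ is the empirical distribution of $n$ i.i.d.\ samples from it. We write $|\cdot|$ for the Euclidean norm and $\E[X;A]$ for $\E[X\one_A]$.

\subsection{Distribution representation}

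The modeled distribution is $P=G\#\N$, where $\N$ is an input distribution and $G\in L^2(\N;\R^d)$ is the generator. Except in Proposition \ref{prop:param}, the generator is not parametrized.

\subsection{Function representation}

The discriminator is a random feature function
\[
D(\x)=\E_{\rho_0(\w,b)}[a(\w,b)\,\sigma(\w\cdot\x+b)],
\]
where $\sigma$ is the ReLU and $\sigma'=\one_{(0,\infty)}$. As in \cite{yangE}, the probability measure $\rho_0$ is supported in $\{\|\w\|_1+|b|\le1\}$, and its support contains a positive multiple of every nonzero $(\w,b)$. We call such a $\rho_0$ \emph{regular} if
\begin{equation}\label{regular}
\rho_0\{(\w,b):\ \sigma'(\w\cdot\x+b)\ne\sigma'(\w\cdot\x'+b)\}\le|\x-\x'|\qquad\text{for all }\x,\x'\in\R^d .
\end{equation}
This condition makes $\nabla D$ Lipschitz when $a$ is bounded.

The uniform distribution on the $\ell^1$ sphere, which is the example in \cite{yangE}, is regular in every dimension. Indeed, the event in \eqref{regular} is scale invariant, so we may take the entries of $(\w,b)$ to be independent standard Laplace variables. Then its probability is at most $\frac12\E|\w\cdot(\x-\x')|\le|\x-\x'|$. If \eqref{regular} holds only with a factor $\kappa>1$, then mixing $\rho_0$ with the zero neuron makes it regular and slows training by the factor $\kappa$.

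\subsection{Training loss and training rule}

Define $\Phi(P)\in L^2(\rho_0)$ by $\Phi(P)(\w,b)=\E_P[\sigma(\w\cdot\x+b)]$. For a data distribution $Q$, the WGAN loss with RKHS penalty is, up to a constant factor,
\[
L_Q(P)=\tfrac12\|\Phi(Q)-\Phi(P)\|^2 .
\]
Two-time-scale training is the gradient flow of $L_Q(G\#\N)$ in $L^2(\N;\R^d)$:
\begin{equation}\label{flow}
\frac{d}{dt}G_t=\nabla D_t\circ G_t,\qquad D_t\text{ has parameter function }a_t=\Phi(Q)-\Phi(G_t\#\N).
\end{equation}
The distribution $G_t\#\N$ is the Wasserstein gradient flow considered in \eqref{conj}.

Each feature is $1$-Lipschitz, so $|a_t|\le W_2(G_t\#\N,Q)$. By \eqref{regular},
\begin{equation}\label{lip}
\|\nabla D_t\|_\infty\le W_2(G_t\#\N,Q),\qquad \mathrm{Lip}(\nabla D_t)\le W_2(G_t\#\N,Q).
\end{equation}
The right side of \eqref{flow} is therefore locally Lipschitz in $G_t$ and grows at most linearly. So the flow has a unique global solution, and $G_t\#\N$ depends on $G_0$ only through $G_0\#\N$.

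A \emph{model} consists of a dimension $d$, a regular $\rho_0$, an input distribution $\N$, an initialization $G_0$ and a target $P_*$. We write $G_t,P_t$ for the trajectory with $Q=P_*$, and $G_t^{(n)},P_t^{(n)}$ for the trajectory with $Q=P_*^{(n)}$.

\subsection{Test loss}

We call $W_2(P_t^{(n)},P_*)$ the generalization error, $W_2(P_t,P_t^{(n)})$ the generalization gap, and $W_2(P_t,P_*)$ the population error. Define
\[
\Lambda_t=\int_0^tW_2(P_\tau,P_*)\,d\tau,\qquad \ep_n=\|\Phi(P_*^{(n)})-\Phi(P_*)\| .
\]
The features take values in $[0,1]$ on $\Omega$, so $\E\ep_n^2\le1/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
\[
\ep_n\le\frac{1+\sqrt{\log(1/\delta)/2}}{\sqrt n}.
\]

\section{Generalization Gap}\label{sec:gap}

\begin{theorem}[Generalization gap]\label{thm:gap}
For every model, every sample and every $t\ge0$,
\[
W_2(P_t,P_t^{(n)})\le\|G_t-G_t^{(n)}\|_{L^2(\N)}\le100\,e^{2\Lambda_t}\,\ep_n\sqrt t .
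\]
\end{theorem}

The factor $e^{2\Lambda_t}$ involves only the population trajectory. Nothing is assumed about the empirical one. When this factor is bounded, memorization is slow.

\begin{corollary}[Slow memorization]\label{cor:slow}
Let $R_n=\E W_1(P_*,P_*^{(n)})$, and suppose that $\Lambda_\infty<\infty$. Then
\[
\E W_2(P_t^{(n)},P_*^{(n)})\ge R_n/4\qquad\text{for all }t\le400^{-2}e^{-4\Lambda_\infty}\,nR_n^2 .
\]
\end{corollary}

For a target with bounded density we have $R_n\gtrsim n^{-1/d}$, so memorization takes time at least of order $n^{1-2/d}$.

The same argument gives linear growth of the gap for parametrized generators, as predicted heuristically in \cite[Section 7.1]{yangE}, again provided that $\Lambda_t$ is bounded.

\begin{proposition}[Parametrized generator]\label{prop:param}
Let $\theta\mapsto G_\theta\in L^2(\N;\R^d)$ be a differentiable map on a Hilbert space, whose derivative is $1$-Lipschitz and has norm at most $1$. Let $\theta_t,\theta_t^{(n)}$ be the gradient flows of the population and empirical losses from a common initialization. Define $\Lambda_t$ using $P_t=G_{\theta_t}\#\N$. Then, for an absolute constant $C$,
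\[
W_2(P_t,P_t^{(n)})\le\|\theta_t-\theta_t^{(n)}\|\le Ce^{3\Lambda_t}\,\ep_n\,(\sqrt t+t).
\]
\end{proposition}

\section{Fast Memorization}\label{sec:mem}

The conjecture asserts that no factor such as $e^{2\Lambda_t}$ is needed. The next theorem shows that it fails even when training on the population loss converges exponentially.

\begin{theorem}[Fast memorization]\label{thm:mem}
For every $\delta\in(0,1)$ there are $c,C>0$ such that, in every dimension $d\ge C$, there is a model with the following properties.
\begin{enumerate}
\item The population trajectory converges:
\[
W_2(P_t,P_*)\le C\sqrt d\,e^{-ct/d^5}\qquad\text{for all }t\ge0 .
\]
\item For each $n$ with $d^{10}\le n\le e^{cd}$, with probability at least $1-\delta$,
\begin{align}
W_2(P_t^{(n)},P_*^{(n)})&\le\delta\,W_2(P_*,P_*^{(n)})&&\text{for all }t\in[Cd^5,e^{d^2}],\label{memorize}\\
W_2(P_t^{(n)},P_*)&\ge c\sqrt d&&\text{for all }t\in[0,e^{d^2}].\label{never}
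\end{align}
\end{enumerate}
These trajectories are supported in $\Omega$ during the stated times.
\end{theorem}

The model does not depend on $n$ or on the sample, and $\sqrt d$ is the diameter of $\Omega$. Take $n=\lfloor e^{cd}\rfloor$ and let $t$ be a large multiple of $d^5$. Then the gap is a constant fraction of the diameter, while the right side of \eqref{conj} is exponentially small.

The cause is a transient mode collapse. We split a data point into a short \emph{address} and a long \emph{content}. The initial distribution agrees with the target, except that a small mass of outliers lies too far out. While the discriminator pulls the outliers in, it also squeezes the contents of all other generated points to zero, exponentially fast. Later the same neurons expand the contents again.

On the population loss, this expansion restores what was squeezed. On the empirical loss, it has been overwritten in the meantime by a very weak force, which points toward the content of the training sample with the nearest address. The expansion amplifies this force instead.

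\begin{remark}[Smooth densities]
The distributions in our construction are discrete. The flow depends continuously on $(G_0,Q)$ in $L^2\times W_2$, uniformly on bounded time intervals. So we may convolve $P_0$ and $P_*$ with a narrow mollifier, and all the estimates persist on $[0,e^{d^2}]$ up to an arbitrarily small additive error.
\end{remark}

\begin{remark}[Constants that depend on the model]\label{rem:fixed}
We have read the constant in \eqref{conj} as independent of the model, as it is for densities in \cite{yangE}. The conjecture also fails if the constant may depend on the model. Section \ref{sec:fixed} gives a simple example with $d=1$, in which the population trajectory rests at an unstable equilibrium.
\end{remark}

\section{Generalization Error and Early Stopping}\label{sec:error}

For $\alpha>0$, let $\mathcal M_\alpha$ be the class of all models, in all dimensions, such that
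\[
W_2(P_t,P_*)\le(1+t)^{-\alpha}\qquad\text{for all }t\ge0 .
\]
Fix any $q\ge1$, and allow training up to time $n^q$. The worst-case error under the best stopping time is
\[
\mathcal E_\alpha(n)=\sup_{\mathcal M_\alpha}\ \E\min_{0\le t\le n^q}W_2(P_t^{(n)},P_*) .
\]

\begin{theorem}[Sharp threshold]\label{thm:threshold}
As $n\to\infty$, with constants that depend only on $\alpha$ and $q$,
\[
\mathcal E_\alpha(n)\asymp
\begin{cases}
n^{-\alpha/(2\alpha+1)}&\text{if }\alpha>1,\\[2pt]
(\log n)^{-\alpha/(1-\alpha)}&\text{if }\alpha<1.
\end{cases}
\]
The upper bounds are attained at a deterministic time that depends only on $n$ and $\alpha$. The lower bound for $\alpha<1$ holds already in dimension $d=2$.
\end{theorem}

So an error $\varepsilon$ requires of order $\varepsilon^{-2-1/\alpha}$ samples when $\alpha>1$, and $\exp\big(\Theta(\varepsilon^{-(1-\alpha)/\alpha})\big)$ samples when $\alpha<1$. The density model has no such threshold. At $\alpha=1$, Theorem \ref{thm:gap} with $t=n^{1/7}$ gives $\mathcal E_1(n)\lesssim n^{-1/7}$. We do not determine the exact exponent there.

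\section{Proofs}\label{sec:proofs}

Section \ref{sec:pgap} proves the results of Section \ref{sec:gap}. Section \ref{sec:construction} analyzes one family of models, from which Sections \ref{sec:pmem} and \ref{sec:pthreshold} derive the lower bounds.

\subsection{Generalization gap}\label{sec:pgap}

\begin{lemma}[Comparison]\label{lem:compare}
Let $G_t,\tilde G_t$ solve \eqref{flow} with data $Q,\tilde Q$ and arbitrary initializations, and let $P_t,\tilde P_t$ be their distributions. Set
\[
g_t=\|\tilde G_t-G_t\|_{L^2(\N)},\qquad \Delta_t=\Phi(\tilde P_t)-\Phi(P_t),\qquad \xi=\Phi(\tilde Q)-\Phi(Q).
\]
Then
\begin{equation}\label{key}
\frac d{dt}g_t^2+\|\Delta_t\|^2\le2W_2(P_t,Q)\,g_t^2+g_t^3+\|\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $V=\tilde G-G$. Then
\[
\frac12\frac d{dt}g^2=\E\big[V\cdot(\nabla D(\tilde G)-\nabla D(G))\big]+\E\big[V\cdot\nabla(\tilde D-D)(\tilde G)\big].
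\]
By \eqref{lip}, the first term is at most $W_2(P_t,Q)g^2$. The parameter function of $\tilde D-D$ is $\xi-\Delta$. So the second term equals $\langle\xi-\Delta,\Delta+R\rangle$, where
\[
R(\w,b)=\E\big[\sigma'(\w\cdot\tilde G+b)\,\w\cdot V-\sigma(\w\cdot\tilde G+b)+\sigma(\w\cdot G+b)\big].
\]
The integrand is bounded by $|V|$, and it vanishes unless $\sigma'(\w\cdot\tilde G+b)\ne\sigma'(\w\cdot G+b)$. By \eqref{regular} and Minkowski's inequality,
\begin{equation}\label{remainder}
\|R\|\le\E|V|^{3/2}\le g^{3/2}.
\end{equation}
The lemma follows from the identity
\[
2\langle\xi-\Delta,\Delta+R\rangle=\|\xi\|^2+\|R\|^2-\|\Delta\|^2-\|\Delta+R-\xi\|^2 .\qedhere
\]
\end{proof}

Define $M_t=\|\Phi(P_*)-\Phi(P_t)\|$ and $M_t^{(n)}=\|\Phi(P_*^{(n)})-\Phi(P_t^{(n)})\|$. The estimate \eqref{remainder} shows that $G\mapsto\Phi(G\#\N)$ is differentiable, so $\frac d{dt}\frac12M_t^2=-\|\frac d{dt}G_t\|^2$. Thus $M_t$ is nonincreasing, and by the Cauchy--Schwarz inequality,
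\begin{equation}\label{length}
\|G_t-G_\tau\|\le M_\tau\sqrt{t/2}\qquad(0\le\tau\le t).
\end{equation}
The same holds for the empirical trajectory.

\begin{lemma}[Training loss]\label{lem:loss}
For every $T>0$, we have $M_T^2\le72(1+\Lambda_T)^3T^{-3}$.
\end{lemma}

\begin{proof}
Let $w=2(1+\Lambda_T)/T$, and choose $\tau\le T/2$ with $W_2(P_\tau,P_*)\le w$. Use an optimal coupling $(X_*,X)$ of $P_*$ and $P_\tau$ as the input distribution. Apply Lemma \ref{lem:compare} with $Q=\tilde Q=P_*$, where $G\equiv X_*$ is stationary and $\tilde G$ starts from $X$ at time $\tau$. This gives
\[
\frac d{dt}g_t^2+M_t^2\le g_t^3,\qquad g_\tau\le w .
\]
Hence $g_t\le2w$ on $[\tau,\tau+1/w]\subseteq[0,T]$. Integrating over this interval gives $M_T^2/w\le w^2+8w^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
We use \eqref{key} for as long as its cubic term is harmless. By then both losses are so small that neither generator can move far.

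Fix $t$. If $\ep_n=0$, the two flows coincide. Otherwise set
\[
\Lambda=\Lambda_t,\qquad A=2e^\Lambda\ep_n,\qquad t_0=A^{-2/3},
\]
and apply Lemma \ref{lem:compare} with $\tilde G=G^{(n)}$. Let $\tau\le\min(t,t_0)$. As long as $\int_0^\tau g\le1$, Gr\"onwall's inequality gives
\begin{equation}\label{early}
g_\tau^2\le e^{2\Lambda+1}\ep_n^2\tau\le A^2\tau .
\end{equation}
This in turn gives $\int_0^\tau g\le\frac23At_0^{3/2}=\frac23$. By continuity, \eqref{early} holds for all $\tau\le\min(t,t_0)$, which settles the case $t\le t_0$.

Suppose that $t>t_0$. Integrating \eqref{key} and using \eqref{early},
\[
\int_0^{t_0}\|\Delta_\tau\|^2d\tau\le(2\Lambda+1)A^2t_0+\ep_n^2t_0\le2(1+\Lambda)A^2t_0 .
\]
So there is $\tau\in[t_0/2,t_0]$ with $\|\Delta_\tau\|\le2(1+\Lambda)^{1/2}A$. By Lemma \ref{lem:loss},
\[
M_\tau\le24(1+\Lambda)^{3/2}A,\qquad M^{(n)}_\tau\le M_\tau+\|\Delta_\tau\|+\ep_n\le27(1+\Lambda)^{3/2}A .
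\]
Applying \eqref{length} to both trajectories, we obtain
\[
g_t\le g_\tau+(M_\tau+M_\tau^{(n)})\sqrt{t/2}\le76(1+\Lambda)^{3/2}e^\Lambda\ep_n\sqrt t .
\]
Finally, $(1+\Lambda)^{3/2}\le1.2\,e^\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:slow}]
Let $\tilde P_*^{(n)}$ be an independent copy of $P_*^{(n)}$. Since $P_t$ is deterministic, the triangle inequality and the convexity of $W_1$ give
\[
2\,\E W_1(P_t,P_*^{(n)})\ge\E W_1(\tilde P_*^{(n)},P_*^{(n)})\ge R_n .
\]
For the stated times, Theorem \ref{thm:gap} gives $\E W_2(P_t,P_t^{(n)})\le R_n/4$. Use the triangle inequality once more.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:param}]
Write $\tilde\theta=\theta^{(n)}$ and $g=\|\tilde\theta-\theta\|$. Let $U,\tilde U$ be the derivatives of the generator at $\theta,\tilde\theta$ in the direction $\tilde\theta-\theta$, and let $V=\tilde G-G$. Then $\|V\|,\|\tilde U\|\le g$ and
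\[
\|\tilde U-U\|\le g^2,\qquad\|\tilde U-V\|\le\min(g^2/2,2g)\le g^{3/2}.
\]
We have
\[
\frac12\frac d{dt}g^2=\E[(\tilde U-U)\cdot\nabla D(G)]+\E[\tilde U\cdot(\nabla D(\tilde G)-\nabla D(G))]+\E[\tilde U\cdot\nabla(\tilde D-D)(\tilde G)].
\]
By \eqref{lip}, each of the first two terms is at most $W_2(P_t,P_*)g^2$. The third is treated as in Lemma \ref{lem:compare}, now with $\|R\|\le2g^{3/2}$. Hence
\[
\frac d{dt}g^2\le4W_2(P_t,P_*)g^2+4g^3+\ep_n^2 .
\]
Set $A=2e^{2\Lambda_t}\ep_n$ and $t_0=(4A)^{-2/3}$. As before, $g_\tau\le A\sqrt\tau$ for $\tau\le\min(t,t_0)$.

Suppose that $t>t_0$. Since $M_\tau\le W_2(P_\tau,P_*)$ and $M_\tau$ is nonincreasing,
\[
M_{t_0}\le\Lambda_t/t_0=4\Lambda_tA\sqrt{t_0},\qquad M^{(n)}_{t_0}\le M_{t_0}+A\sqrt{t_0}+\ep_n .
\]
The result follows from \eqref{length}, which holds for $\theta$ and $\tilde\theta$ by the same proof.
\end{proof}

\subsection{Collapse and regrowth}\label{sec:construction}

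It is convenient to work in centered coordinates, with a finite measure $\rho$ in place of $\rho_0$. The following lemma converts back.

\begin{lemma}[Normalization]\label{lem:normalize}
Let $\rho$ be a measure on $\{\|\w\|_1+|b|\le N\}$ whose support contains all directions. Suppose that its total mass is at most $S$, and that it satisfies \eqref{regular} with right side $S|\x-\x'|$. Let $0<\lambda\le1$, and set
\[
\iota(\x)=(\tfrac12,\dots,\tfrac12)+\lambda\x,\qquad v=\frac{\lambda}{4N^2S}.
\]
Then there is a regular $\rho_0$ such that, whenever $G_t$ solves \eqref{flow} for $(\rho,Q)$, the trajectory $\iota\circ G_{vt}$ solves it for $(\rho_0,\iota\#Q)$.
\end{lemma}

\begin{proof}
Push $(\lambda/S)\rho$ forward by the linear bijection $(\w,b)\mapsto(\w,\lambda b-\frac12\sum_iw_i)/(2N)$, and put the remaining mass at $(\mathbf 0,0)$. The new neuron at $\iota(\x)$ equals $\lambda/(2N)$ times the old neuron at $\x$. This gives \eqref{regular}, and it multiplies the velocity by $\frac\lambda S\cdot\frac\lambda{2N}\cdot\frac1{2N}=\lambda v$.
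\end{proof}

\subsubsection{The model}

In the rest of Section \ref{sec:construction}, $O(\cdot)$ hides absolute constants, and $\eta_0$ is a sufficiently small absolute constant. The parameters are integers $\ell,m\ge1$ with $d=\ell+m$, and
\[
\beta\ge1,\qquad0<\eta\le\eta_0,\qquad0<\omega\le\eta^{10d}.
\]
Set
\[
h=\frac{\eta}{\log(1/\omega)},\qquad B=\frac{50}\eta,\qquad p=\frac12-\eta .
\]
Note that $\omega\le h\le\eta/1000$. Write $\x=(\uu,\y)\in\R^\ell\times\R^m$.

The input consists of three independent variables: a uniform address $\s\in\{\pm1\}^\ell$, a uniform content $\z\in\{\pm1\}^m$, and a type. The type is \emph{ordinary} with probability $1-2\eta$ and \emph{outlier} otherwise. We call each input value a particle. There are finitely many particles, so \eqref{flow} is an ODE in finite dimension. Let $P_*=G_*\#\N$, where
\begin{align*}
G_*&=G_0=(\s,\z)&&\text{for ordinary particles},\\
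G_*&=(\mathbf 0,9\z),\quad G_0=(\mathbf 0,(9+30/\eta)\z)&&\text{for outliers}.
\end{align*}

The measure $\rho$ consists of the following neurons. Each choice of indices and sign receives the stated mass, and $b$ is uniform on the stated interval.
\[
\begin{array}{llll}
&\text{neuron}&\text{range of }b&\text{mass}\\[2pt]
\text{inner}&\sigma(\pm y_j-b)&[0,h]&1\\[2pt]
\text{outer}&\sigma(\pm y_j-b)&[3,4]&1/\eta\\[2pt]
\text{address}&\sigma(\pm u_i-b)&[\frac14,\frac12]&1\\[2pt]
\text{gate}&\sigma\big(\sum_{i\in I}(c_iu_i-1)\pm\frac{y_j}{8B}+b\big)&[\frac38,\frac58]&32B^2\omega^5\beta^{|I|}(1+\beta)^{-\ell}
\end{array}
\]
Here $I$ ranges over the nonempty subsets of $\{1,\dots,\ell\}$, and $(c_i)$ over $\{\pm1\}^I$. The gates have total mass at most $64mB^22^\ell\omega^5\le\omega^4$. To include all directions, we add a \emph{background}: the uniform measure of mass $\omega^8$ on the $\ell^1$ sphere.

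Lemma \ref{lem:normalize} applies with $N=4d$ and $S=10d/h$, so that
\begin{equation}\label{speed}
v=\frac{\lambda h}{640\,d^3}.
\end{equation}

We refer to $a_t(\w,b)$ as the residual of a neuron, and to its contribution to $\nabla D_t$ as its force. We will show that the flow stays in the region $\Reg$ defined by
\begin{gather*}
\|\uu-\uu(0)\|_1\le\tfrac18\ \text{ for all particles},\\
|y_j|\le2\ \text{ for ordinary particles},\qquad5\le\zeta_jy_j\le B\ \text{ for outliers}.
\end{gather*}
For $\lambda\le\eta/200$, the map $\iota$ sends all these positions into the interior of $\Omega$.

\subsubsection{The forces}

Call $Q$ \emph{balanced} if it is supported on the support of $P_*$, and if $Q$ and $P_*$ differ by at most $\eta^2/d$ on each of the events $\{\pm u_i=1\}$, $\{\pm y_j=1\}$, $\{\pm y_j=9\}$. Define
\[
K(\s,\s')=\frac{(1+\beta)^{\#\{i:\,s_i=s_i'\}}-1}{(1+\beta)^\ell}\in[0,1],\qquad
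\Psi(\s)=\sum_{\s',\z'}Q\big(\{(\s',\z')\}\big)K(\s,\s')\,\z' ,
\]
where the sum is over $\{\pm1\}^\ell\times\{\pm1\}^m$.

\begin{lemma}[Forces]\label{lem:forces}
Let $Q$ be balanced. The following hold for $t\le1/\omega$, as long as the flow stays in $\Reg$.
\begin{enumerate}
\item Every particle has $|u_i-u_i(0)|=O(\eta^2/d)$.
\item Every outlier has $|\zeta_jy_j-9-30\eta^{-1}e^{-(1+\eta)t}|\le3$.
\item Fix $j$, write $y=y_j$, and let $\mu=\E[\sigma(y);\,\mathrm{ordinary}]$. An ordinary particle with address $\s$ and $y\ge0$ satisfies
\begin{equation}\label{ydot}
\dot y=f+\begin{cases}r&\text{if }y\ge h,\\(r+\vartheta)\,y/h&\text{if }y<h,\end{cases}\qquad|\vartheta|\le h .
\end{equation}
Here $r$ is the same for all particles, and
\begin{equation}\label{r}
r=\tfrac12-\mu-30e^{-(1+\eta)t}+O(\eta).
\end{equation}
The term $f$ is the force of the gates and the background. For either sign of $y$, it satisfies $|f|\le4\omega^5$, and
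\begin{equation}\label{f}
f\ge\omega^6\quad\text{if }\Psi_j(\s)\ge3\omega\text{ and all ordinary particles have }y\le\omega .
\end{equation}
The same statements hold with $y_j,\Psi_j$ replaced by $-y_j,-\Psi_j$.
\end{enumerate}
In particular, the flow can leave $\Reg$ by time $1/\omega$ only if an ordinary particle reaches $|y_j|=2$.
\end{lemma}

\begin{proof}
\emph{Gates and background.} In $\Reg$, a gate is active exactly on the ordinary particles with $s_i=c_i$ for all $i\in I$, and its value is at most $1$. The same is true for data points. The two gates that differ in the sign of $y_j$ push $y_j$ in opposite directions, and where they are active their values differ by $y_j/(4B)$. Summing over $I$, the force of the gates on the coordinate $y_j$ of an ordinary particle is
\begin{equation}\label{gateforce}
\omega^5\big(\Psi_j(\s)-\E[K(\s,\s')\,y_j';\,\mathrm{ordinary}]\big),
\end{equation}
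where the expectation is over a second particle, with address $\s'$ and position $(\uu',\y')$. Their force on $u_i$ is at most $\omega^4$ in absolute value. The force of the background on any coordinate is at most $2B\omega^8\le\omega^7$. This proves the claims about $f$.

\emph{Addresses.} The address neurons $\sigma(u_i-b)$ act exactly on the ordinary particles with $s_i=1$, which have mass $p$. They exert the common force
\begin{equation}\label{addressforce}
\tfrac58\big(Q\{u_i=1\}-p\big)-\E[u_i-1;\,\mathrm{ordinary},\,s_i=1].
\end{equation}
Let $J$ be the time integral of this force. These particles have $u_i-1=J+O(\omega^3)$, so $\dot J=-pJ+O(\eta^2/d)$. The case $s_i=-1$ is symmetric, and the coordinates $u_i$ of outliers feel only the background. This proves part 1.

\emph{Contents.} Let $H=\E[y-9;\,\mathrm{outlier},\,\zeta_j=1]$, so that $H(0)=30$. The residual of $\sigma(y-b)$ is $1$-Lipschitz in $b$. Let $r$ be its average over $b\in[0,h]$. This gives \eqref{ydot}, and evaluating the residual at $b=0$ gives
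\[
r=\tfrac12-\mu-H+O(\eta).
\]
The outer neurons $\sigma(y-b)$ act exactly on the outliers with $\zeta_j=1$, which have mass $\eta$. They exert the common force $-H/\eta+O(\eta)$. Therefore
\[
\dot H=-(1+\eta)H+\eta\big(\tfrac12-\mu+O(\eta)\big).
\]
Since $0\le\mu\le2$, it follows that
\begin{equation}\label{H}
|H-30e^{-(1+\eta)t}|\le2\eta .
\end{equation}
This proves \eqref{r}. The forces on these outliers differ only through the background, so each of them has $y=9+H/\eta+O(\omega^6)$. This proves part 2.
\end{proof}

The derivation of \eqref{H} did not use the restriction $t\le1/\omega$. To follow particles near zero, we use the increasing function
\[
\phi(y)=\begin{cases}y&\text{if }y\ge h,\\h+h\log(y/h)&\text{if }0<y<h.\end{cases}
\]
For $y>0$, equation \eqref{ydot} implies
\begin{equation}\label{phidot}
\Big|\frac d{dt}\phi(y)-r-\phi'(y)f\Big|\le h,\qquad\phi'(y)=\max(1,h/y).
\end{equation}
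Within $(0,h]$, dividing $y$ by $\omega$ increases $\phi(y)$ by exactly $\eta$.

\subsubsection{The population trajectory}

\begin{lemma}[Convergence]\label{lem:population}
For $Q=P_*$, the flow stays in $\Reg$ for all time, and every coordinate of $G_t-G_*$ is $O(\eta^{-1}e^{-t/3})$.
\end{lemma}

\begin{proof}
The measures $\rho$, $P_*$ and $P_0$ are invariant under the reflection of each coordinate. By uniqueness, ordinary particles have $u_i=s_iU_i(t)$ and $y_j=\zeta_jY_j(t)$. Outliers have $\uu=\mathbf 0$ and $y_j=\zeta_j(9+H_j(t)/\eta)$.

By this symmetry, the gate force \eqref{gateforce} vanishes. The background force on $y_j$ vanishes at $y_j=0$ and is $\omega^7$-Lipschitz. So $Y_j$ remains positive, and \eqref{r} and \eqref{phidot} give
\[
\frac d{dt}\phi(Y_j)=\tfrac12(1-Y_j)-30e^{-(1+\eta)t}+O(\eta),\qquad Y_j(0)=1 .
\]
The right side is negative when $Y_j\ge1.1$. When $Y_j\le0.9$ it is at least $-30e^{-t}$, and it is at least $1/25$ if also $t\ge10$. Thus $Y_j\le1.1$ and $\phi(Y_j)\ge-30$ up to time $1000$, and at that time $|Y_j-1|\le0.1$. Define
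\[
E=\max_{i,j}\big\{d|U_i-1|,\ |Y_j-1|,\ 10|H_j|\big\}.
\]
By Lemma \ref{lem:forces} and \eqref{H}, we have $E\le0.1$ at time $1000$.

As long as $E\le1/9$, we have $Y_j>h$, and \eqref{H} shows that the flow stays in $\Reg$. The residual of a gate or background neuron is at most $\max\|G_t-G_*\|_1\le dE/\eta$. So these neurons contribute at most $\omega^3E$ to the force on each coordinate. The other forces are linear:
\begin{align*}
\dot U_i&=-p(U_i-1)+O(\omega^3E),\\
\dot Y_j&=-p(Y_j-1)-H_j+O(\omega^3E),\\
\dot H_j&=-\eta p(Y_j-1)-(1+\eta)H_j+O(\omega^3E).
\end{align*}
Whichever term attains the maximum in $E$, we get $\dot E\le-E/3$ almost everywhere. So $E\le1/9$ persists, and $E=O(e^{-t/3})$.
\end{proof}

\subsubsection{The empirical trajectory}

\begin{lemma}[Retrieval]\label{lem:retrieval}
Let $Q$ be balanced. Let $\mathcal A\subseteq\{\pm1\}^\ell$ be a set of addresses such that, for every $j$,
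\begin{itemize}
\item $|\Psi_j(\s)|\ge3\omega$ for all $\s\in\mathcal A$;
\item $\Psi_j$ takes each sign on at least $(\frac12-\eta)2^\ell$ elements of $\mathcal A$.
\end{itemize}
Then the flow stays in $\Reg$ up to time $1/\omega$. For $2\le t\le1/\omega$, every ordinary particle with address $\s\in\mathcal A$ satisfies
\[
\sign y_j=\sign\Psi_j(\s),\qquad|y_j|=1+O(\eta+e^{-t/2})\qquad\text{for all }j .
\]
\end{lemma}

\begin{proof}
We argue up to the first exit from $\Reg$. The bounds below keep $|y_j|<2$ for ordinary particles, so by Lemma \ref{lem:forces} no exit occurs.

Fix $j$ and write $y=y_j$. Call a particle \emph{selected} if it is ordinary, its address lies in $\mathcal A$, and $\Psi_j(\s)>0$. Selected particles have mass at least $\frac12-2\eta$. Let $\underline y$ be the minimum of $y$ over selected particles, and let $\overline y$ be its maximum over all ordinary particles. These functions are Lipschitz in time, and their derivatives are understood almost everywhere. The argument is run at the same time for $-y_j$.

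\emph{Step 1: collapse, $0\le t\le2$.} Since $30e^{-2}>4$, equation \eqref{r} gives $-34\le r+\vartheta\le-3$ on both sides of zero. So every ordinary particle satisfies
\[
\frac d{dt}|y|\le-3\min(1,|y|/h)+4\omega^5 .
\]
Thus $|y|\le1$ on $[0,2]$ and $|y|\le h$ on $[\frac12,2]$. Since $e^{-1/h}=\omega^{1/\eta}$, we get $|y|\le2h\omega^5$ on $[1,2]$.

On $[1,2]$, a selected particle therefore obeys $\dot y=-\gamma(t)y/h+f$, with $3\le\gamma\le34$ and with $f\ge\omega^6$ by \eqref{f}. By variation of constants,
\[
y(2)\ge\frac{h\omega^6}{34}(1-e^{-34/h})-2h\omega^5e^{-3/h}\ge\frac{h\omega^6}{40}.
\]
Define $\Gamma=\phi(\overline y)-\phi(\underline y)$. We have shown that at time $2$,
\[
\underline y>0,\qquad\phi(\underline y)\ge-7\eta,\qquad\Gamma\le2\eta .
\]

\emph{Step 2: the selected particles stay together, $2\le t\le60$.} We claim that $\underline y>0$ and $\Gamma\le4\eta$ on this interval. While these inequalities hold, there are two cases.
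\begin{itemize}
\item If $\underline y\ge\omega^5$, then $|\phi'f|\le4h$ for the particles at $\underline y$ and at $\overline y$.
\item If $\underline y<\omega^5$, then $\Gamma\le4\eta$ gives $\overline y\le\omega$. By \eqref{f}, the selected particles at $\underline y$ have $\phi'f\ge h\omega^6/\underline y$. If also $\Gamma\ge2\eta$, then $\overline y\ge\omega^{-2}\underline y$, so the particles at $\overline y$ have $\phi'f\le4h\omega^7/\underline y\le h\omega^6/\underline y$.
\end{itemize}
In both cases, \eqref{phidot} yields
\begin{equation}\label{together}
\frac d{dt}\phi(\underline y)\ge r-5h,\qquad\text{and}\qquad\dot\Gamma\le10h\ \text{ whenever }\Gamma\ge2\eta .
\end{equation}
The first inequality prevents $\underline y$ from reaching zero. The second gives $\Gamma\le2\eta+600h<4\eta$. This proves the claim. Since $\phi'\ge1$, we also have $\overline y-\underline y\le4\eta$.

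\emph{Step 3: regrowth, $2\le t\le60$.} If $\underline y\le\frac14$, then $\mu\le\frac14+4\eta$. By \eqref{r} and \eqref{together}, at such times
\[
\frac d{dt}\phi(\underline y)\ge\tfrac15-30e^{-t}.
\]
Hence $\phi(\underline y)\ge-5$ at time $6$. After time $6$ the right side is at least $1/10$, so $\underline y(60)\ge\frac14$.

If $\overline y\ge\frac32$, then $\mu\ge(\frac12-2\eta)(\frac32-4\eta)>0.7$, so $\overline y$ decreases. Thus $\overline y\le\frac32$ throughout.

\emph{Step 4: retention, $60\le t\le1/\omega$.} Let $Y(t)=\underline y(60)+\int_{60}^tr$. Suppose that $Y\ge\frac15$ up to the present time, and that the same holds for the corresponding function for $-y_j$.

An ordinary particle with $y\ge h$ has $\frac d{dt}(y-Y)=f$, and $\int|f|\,dt\le4\omega^4$. So selected particles have $|y-Y|\le5\eta$, and all ordinary particles have $y\le Y+5\eta$. The particles selected for $-y_j$ have $y<0$ and mass at least $\frac12-2\eta$. It follows that $\mu=\frac12Y+O(\eta)$. By \eqref{r},
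\[
\dot Y=\tfrac12(1-Y)-30e^{-(1+\eta)t}+O(\eta),\qquad\tfrac14\le Y(60)\le\tfrac32 .
\]
So $Y$ remains in $[\frac14,\frac32]$, the supposition persists, and $Y=1+O(\eta+e^{-t/2})$. For $t\le60$, the asserted bound on $|y_j|$ holds trivially.
\end{proof}

\subsection{Fast memorization}\label{sec:pmem}

We first check that retrieval of the nearest address gives the samples almost equal weights. Given $\s_1,\dots,\s_n\in\{\pm1\}^\ell$, the \emph{cell} of $i$ is the set of $\s\in\{\pm1\}^\ell$ with $\s\cdot\s_i>\s\cdot\s_{i'}$ for all $i'\ne i$. Let $\pi_i$ be its cardinality divided by $2^\ell$.

\begin{lemma}[Equal cells]\label{lem:cells}
For every $\theta>0$ there is $c>0$ with the following property. If $\ell\ge1/c$, $\ell^9\le n\le e^{c\ell}$, and the $\s_i$ are independent and uniform, then $\E\sum_i|\pi_i-1/n|\le\theta$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to fix $\s_1$ and show that $\E|n\pi_1-1|\to0$ as $c\to0$, uniformly in $\ell$ and $n$. Let $X$ be a sum of $\ell$ independent uniform signs, and let $F(x)=\PP(X\ge x)$. Then
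\[
1\ge n\E\pi_1=n\E(1-F(X))^{n-1}.
\]

\emph{The mean.} Let $x_1=2\sqrt{\ell\log n}\le2\sqrt c\,\ell$, so that $F(x_1)\le n^{-2}$ by Hoeffding's inequality. Let $J=\lfloor c^{-1/4}\rfloor$. For possible values $x\le x_1+2J$ of $X$,
\[
\frac{\PP(X=x+2)}{\PP(X=x)}=\frac{\ell-x}{\ell+x+2}\ge1-6\sqrt c .
\]
So for possible values $x\le x_1$, we have $F(x+2)\ge\frac J2\PP(X=x)$. Equivalently, $F(x)\le\chi F(x+2)$ with $\chi=1+2/J$.

Couple $X$ with a uniform variable $U$ on $[0,1]$ such that $F(X+2)\le U\le F(X)$. If $U>n^{-2}$, then $X\le x_1$, and so $F(X)\le\chi U$. Therefore
\[
n\E\pi_1\ge n\int_{n^{-2}}^{1/\chi}(1-\chi u)^{n-1}du\ge\frac1\chi-\frac1n\to1 .
\]

\emph{Truncation.} Let $x_0=\sqrt{1.5\,\ell\log n}$. Let $\pi'$ be the fraction of addresses $\s$ that lie in the cell of $1$ and satisfy $\s\cdot\s_1\ge x_0$. For possible values $x$, the standard entropy bound for binomial coefficients gives
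\[
\PP(X=x)\ge(\ell+1)^{-1}\exp\big(-x^2/(2\ell)-O(x^4/\ell^3)\big).
\]
Hence $F(x_0)\ge n^{-0.8}/(\ell+1)$ for small $c$. By symmetry among the samples, for any fixed $\s$,
\[
n\E(\pi_1-\pi')\le\PP\big(\max_i\s\cdot\s_i<x_0\big)\le e^{-nF(x_0)}\to0 .
\]

\emph{The variance.} Consider $\s,\s'$ with $x=\s\cdot\s_1\ge x_0$, $x'=\s'\cdot\s_1\ge x_0$ and $\s\cdot\s'\le\ell/4$. Since $|\s+\s'|^2\le2.5\,\ell$, Hoeffding's inequality gives
\[
\PP(\s\cdot\s_2\ge x,\ \s'\cdot\s_2\ge x')\le e^{-4x_0^2/(5\ell)}=n^{-1.2}.
\]
Also $F(x),F(x')\le\frac12$. So the probability that both addresses lie in the cell of $1$ is at most
\[
\big(1-F(x)-F(x')+n^{-1.2}\big)^{n-1}\le(1-F(x))^{n-1}(1-F(x'))^{n-1}e^{4n^{-0.2}}.
\]
The pairs with $\s\cdot\s'>\ell/4$ form a fraction at most $e^{-\ell/32}$ of all pairs. Averaging over pairs,
\[
\mathrm{Var}(n\pi')\le e^{4n^{-0.2}}-1+n^2e^{-\ell/32}\to0 .
\]
The three estimates together prove the lemma.
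\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mem}]
Fix a small $\eta$, to be chosen in terms of $\delta$. For large $d$, take
\[
\ell=\lceil\eta d\rceil,\qquad m=d-\ell,\qquad1+\beta=e^d,\qquad\omega=e^{-d^2}.
\]
Let $Q=P_*^{(n)}$, and let $(\s_i,\z_i)$, $1\le i\le n'$, be its ordinary samples.

Since $n\ge d^{10}$, Hoeffding's inequality shows that $Q$ is balanced with probability at least $1-\delta/2$. In that case $n'=(1-O(\eta))n\ge\ell^9$. Moreover, for each $j$, both signs have frequency $\frac12+O(\eta^2)$ among the $j$-th coordinates of the $\z_i$. Apply Lemma \ref{lem:cells} conditionally on $n'$, with $\theta=\delta\eta/4$, and use Markov's inequality. If $c$ is small enough, then with probability at least $1-\delta$, the distribution $Q$ is balanced and
\begin{equation}\label{equal}
\sum_{i\le n'}|\pi_i-1/n'|\le\eta/2 .
\end{equation}
We work on this event.

\emph{Retrieval.} Let $\mathcal A$ be the union of the cells. Suppose that $\s$ lies in the cell of $i$ and agrees with $\s_i$ in $k$ places. Then $k\ge1$, and every other sample address agrees with $\s$ in at most $k-1$ places. For every $j$,
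\[
\zeta_{ij}\Psi_j(\s)\ge\frac1ne^{-d(\ell-k)}\Big(\frac12-ne^{-d}\Big)\ge3\omega .
\]
Together with \eqref{equal}, this verifies the hypotheses of Lemma \ref{lem:retrieval}. So for $2\le t\le e^{d^2}$, the ordinary particles with address in the cell of $i$ satisfy
\[
\sign\y=\z_i,\qquad\|\y-\z_i\|_\infty=O(\eta+e^{-t/2}).
\]

\emph{Distance to the samples.} Let $2\log(1/\eta)\le t\le e^{d^2}$. By \eqref{equal}, some coupling of $P_t^{(n)}$ and $Q$ matches an ordinary particle in the cell of $i$ with sample $i$, except on an event of probability $O(\eta)$. Matched pairs have squared distance $O(\ell+\eta^2m)$. By Lemma \ref{lem:forces}, all coordinates of all particles are now $O(1)$. Hence
\begin{equation}\label{near}
W_2^2(P_t^{(n)},P_*^{(n)})=O(\eta d).
\end{equation}

\emph{Distance to the target.} Under $P_*$, we have $|y_j|\ge1$ and $\sign\y$ is uniform. With probability at least $1-ne^{-m/8}\ge\frac34$, this sign pattern differs from that of every sample in at least $m/4$ places. Suppose that $P$ gives mass at least $\frac12$ to points whose content has the sign pattern of a sample. Then
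\begin{equation}\label{far}
W_2^2(P,P_*)\ge\frac14\cdot\frac m4\ge\frac d{32}.
\end{equation}
This applies to $P_*^{(n)}$, and to $P_t^{(n)}$ for $2\le t\le e^{d^2}$. For $t\le2$, Lemma \ref{lem:forces} shows that the outliers are at distance at least $\sqrt m/\eta$ from the support of $P_*$. They have mass $2\eta$, so \eqref{far} holds for $P_t^{(n)}$ at these times too.

Choose $\eta$ so that the right side of \eqref{near} is at most $\delta^2d/32$. Apply Lemma \ref{lem:normalize} with $\lambda=\eta/200$. Since $h=\eta/d^2$, equation \eqref{speed} gives $v=c'd^{-5}\le1$, where $c'$ depends only on $\delta$. Then \eqref{near} and \eqref{far} give \eqref{memorize} and \eqref{never}, and Lemma \ref{lem:population} gives part 1.
\end{proof}

\subsection{Sharp threshold}\label{sec:pthreshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\emph{Upper bounds.} By Theorem \ref{thm:gap}, every model in $\mathcal M_\alpha$ satisfies
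\[
\E W_2(P_T^{(n)},P_*)\le(1+T)^{-\alpha}+100\,e^{2\Lambda_T}\sqrt{T/n}.
\]
If $\alpha>1$, then $\Lambda_T\le1/(\alpha-1)$, and we take $T=n^{1/(2\alpha+1)}$. If $\alpha<1$, choose $T$ with $(1+T)^{1-\alpha}=\frac{1-\alpha}8\log n$. Then $e^{2\Lambda_T}\le n^{1/4}$, and the first term dominates.

\emph{Lower bound for $\alpha<1$.} Use the model of Section \ref{sec:construction} with $\ell=m=\beta=1$, $\eta=\eta_0$ and $\omega=n^{-2q}$. For $Q=P_*^{(n)}$,
\[
\Psi(s)=\frac1{2n}\sum_{i:\,s_i=s}\zeta_i\qquad(s=\pm1),
\]
where the sum is over ordinary samples. With probability tending to $\frac12$, the distribution $Q$ is balanced and $\Psi(1)\Psi(-1)<0$. On this event $|\Psi(\pm1)|\ge1/(2n)\ge3\omega$, so Lemma \ref{lem:retrieval} applies with $\mathcal A=\{\pm1\}$.

The atom $(1,-\sign\Psi(1))$ of $P_*$ has mass at least $1/5$. For $2\le t\le n^{2q}$, no particle is closer than $1$ to it. For $t\le2$, the outliers are at distance at least $1/\eta$ from the support of $P_*$. So, after normalization,
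\[
\min_{t\le n^q}W_2(P_t^{(n)},P_*)\ge\lambda/3
\]
on this event. By \eqref{speed}, we have $v\asymp\lambda/\log n$ and $v\le1$. Lemma \ref{lem:population} gives
\[
W_2(P_t,P_*)\le C\lambda e^{-vt/3}\le C'\lambda v^{-\alpha}(1+t)^{-\alpha}\le C''\lambda^{1-\alpha}(\log n)^\alpha(1+t)^{-\alpha}.
\]
Thus the model belongs to $\mathcal M_\alpha$ when $\lambda$ is a small multiple of $(\log n)^{-\alpha/(1-\alpha)}$.

\emph{Lower bound for $\alpha>1$.} Here we use only address coordinates. Let $d=\lceil n^{1/(2\alpha+1)}\rceil$, let $\s$ be uniform on $\{\pm1\}^d$, and set
\[
G_*=\s,\qquad G_0=(1+\nu)\s,\qquad\nu=c/\sqrt n .
\]
Let $\rho$ consist of the address neurons and a background of small mass $\omega'$. Lemma \ref{lem:normalize} applies with $N=2$, $S=10d$ and $\lambda=1/4$, so $v\asymp1/d$.

As in Lemma \ref{lem:population}, the population trajectory has $u_i=s_iU_i$, where
\[
\dot U_i=-\tfrac12(U_i-1)+O\big(\omega'\max_k|U_k-1|\big).
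\]
After normalization, its error is at most $\nu\sqrt d\,e^{-vt/3}\le C\nu d^{\alpha+1/2}(1+t)^{-\alpha}$. So the model belongs to $\mathcal M_\alpha$ for small $c$.

Let $\xi_i=P_*^{(n)}\{u_i=1\}-\frac12$. The variables $\xi_i^2$ are independent, with mean $1/(4n)$ and variance $O(n^{-2})$. So with probability tending to one, $\max_i|\xi_i|\le1/10$ and $\sum_i\xi_i^2\ge d/(8n)$. On this event and for $\omega'=0$, the force \eqref{addressforce} with $p=\frac12$ gives the empirical trajectory explicitly:
\[
u_i=s_i+s_i\nu e^{-t/2}+\tfrac54\xi_i(1-e^{-t/2}).
\]
The nearest atom of $P_*$ to this particle is $\s$. Therefore, for all $t$,
\[
W_2^2(P_t^{(n)},P_*)\ge d\nu^2e^{-t}+(1-e^{-t/2})^2\sum_i\xi_i^2\gtrsim\frac dn\asymp n^{-2\alpha/(2\alpha+1)} .
\]
There are finitely many possible samples of size $n$. By continuous dependence, the lower bound persists on $[0,n^q]$ for a sufficiently small $\omega'>0$. Normalization changes distances by a constant factor and only slows the flow.
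\end{proof}

\subsection{A fixed model}\label{sec:fixed}

This subsection proves the claim of Remark \ref{rem:fixed}. Let $d=1$, $P_*=\frac12(\delta_1+\delta_{-1})$ and $G_0\equiv0$. Let $\rho$ consist of the inner neurons with $h=1/4$ and a background of small fixed mass. The generated distribution remains a single atom $y$, and
\[
\dot y=F_0(y)+\xi F_1(y),\qquad\xi=Q\{1\}-\tfrac12 .
\]

The function $F_0$ is odd. For $0\le y\le\frac14$, the inner neurons contribute
\[
4\int_0^y\big(\tfrac12(1-b)-(y-b)\big)\,db\ge y
\]
to it. The contribution of the background is odd and has a small Lipschitz constant, so $F_0(y)\ge y/2$ on this interval. Also
\[
F_1(y)=\int w\,\sigma'(wy+b)\,\big(\sigma(w+b)-\sigma(-w+b)\big)\,d\rho .
\]
The integrand is nonnegative, and it equals $2w^2$ when $b>|w|$ and $|y|\le\frac14$. So $F_1\ge c>0$ on $[-\frac14,\frac14]$.

The population trajectory stays at $0$. For odd $n$ we have $|\xi|\ge1/(2n)$, so the empirical trajectory reaches $|y|=\frac14$ in time $O(\log n)$. After Lemma \ref{lem:normalize} with $\lambda=1/4$, this contradicts \eqref{conj} for any constant independent of $n$ and $t$.

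\section{Discussion}\label{sec:discussion}

We draw two conclusions.
\begin{itemize}
\item A simple discriminator keeps the force due to sampling error small. It does not prevent the generator from amplifying that force. With a density there is no amplification, while with a generator it can be strong enough to reproduce an exponentially large training set.
\item The amplification is paid for by the population error. If that error is integrable in time, then the separation between learning and memorization proposed in \cite{yangE} does hold, and it is wider than conjectured: the gap stays small until $t$ is of order $n$, rather than $\sqrt n$.
\end{itemize}

The lower bounds have limits, which suggest two further questions.

\subsection{Standard features}

Theorem \ref{thm:gap} covers uniformly distributed features. Our lower bounds use designed feature distributions, and the models in Theorem \ref{thm:threshold} depend on $n$, as is usual for worst-case rates. We do not know whether fast memorization can occur when $\rho_0$ is uniform on a sphere. Theorem \ref{thm:mem} shows that a proof to the contrary must use more than universal approximation, Rademacher complexity and the smoothness condition \eqref{regular}.

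\subsection{Noise and finite width}

Theorem \ref{thm:mem} concerns exact gradient flow with an infinitely wide discriminator, which is the setting of the conjecture. The force that carries the samples through the collapse is exponentially small. We expect noise in the generated points to erase it, and we make no claim that this mechanism operates in practical training. It would be useful to know how much noise removes the threshold of Theorem \ref{thm:threshold}.

\end{document}
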